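\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Stability Threshold and Delay of the EPON Registration Protocol at Small Attempt Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Ethernet passive optical network (EPON), $N$ optical network units (ONUs) register by sending requests of length $L$ after a random wait of at most $\omega$. From an approximation that treats the ONUs as independent, Cui, Ye, Lee, Guo and Hu obtained a stable region $\omega>\omega_{-1}$, with a wide region of unpredictable performance below it. This paper analyzes the joint process of clustered ONUs without that approximation. We first justify their characteristic equation as $N\to\infty$, for any holding-time distribution with finite mean. We then locate the stability threshold, assuming that the holding times are of phase type (which includes their exponential model), that the attempt probability $h$ is sufficiently small, and that $N\ge1/h$. The threshold is $\omega=LN/(\ln(1/h)+o(1))$ as $h\to0$, asymptotically one half of $\omega_{-1}$. Above it, the mean registration delay is $1/2+O(h\ln(1/h))$ registration cycles. Below it, the mean delay is at least $1/(5h^2)$ cycles.
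\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} Ethernet passive optical network (EPON) connects $N$ optical network units (ONUs) to one optical line terminal (OLT) over a shared fiber \cite{kramer}. An ONU that has been switched on cannot be scheduled until it has registered. For this purpose the OLT opens a discovery window every $T$ seconds. Each unregistered ONU then sends a request of length $L$ after a wait drawn uniformly from $[0,\omega]$. Overlapping requests are lost and must be repeated in the next window. Because upstream service is suspended during the window, the maximum waiting time $\omega$ should be as short as stability permits.

Cui, Ye, Lee, Guo and Hu \cite{cui} studied this tradeoff by following one ONU and treating the others as independent. Their main theorem is the characteristic equation
\begin{equation}\label{char}
(1-x)h=xe^{-2LNx/\omega}
\end{equation}
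for the probability $x$ that an ONU is waiting to register, where $h$ is the attempt probability. For $h<e^{-2}$, this equation has three roots if $\omega_0<\omega<\omega_{-1}$, and one root if $\omega<\omega_0$ or $\omega>\omega_{-1}$. Here
\begin{equation}\label{omegas}
\omega_i=-\frac{2LN\,W_i(-eh)}{[1-W_i(-eh)]^2},\qquad i=0,-1,
\end{equation}
and $W_0,W_{-1}$ are the real branches of the Lambert function. They call $\omega>\omega_{-1}$ the stable region and bound the mean delay there by $6.89T$. The interval $(\omega_0,\omega_{-1})$ is left as unpredictable.

Multiple equilibria in ALOHA systems go back to Carleial and Hellman \cite{ch} and Kleinrock and Lam \cite{kl}. The principle that the equilibrium behind the higher barrier prevails belongs to Freidlin--Wentzell theory \cite{fw}; see \cite{nelson,tibi} for potentials in network models. Maier \cite{maier} evaluated the barriers numerically for the one-dimensional slotted ALOHA chain. Borkar and Sundaresan \cite{bs} gave a variational formula for continuous-time mean-field systems in which one particle moves at a time. Yu and Chen \cite{yc} studied the ergodicity of frame slotted ALOHA with infinitely many users. These results do not determine the threshold for EPON, where the population is finite, the absence of an ONU is not memoryless, and one window can register many ONUs in a correlated way. Even the single-root case needs proof, since a unique fixed point does not always justify the independence approximation \cite{cho}.

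In this paper, we work with the joint process of all ONUs. Theorem~\ref{thm1} justifies (\ref{char}) as $N\to\infty$ for any holding-time distribution with finite mean. Our main results, Theorems~\ref{thm2} and~\ref{thm3}, assume phase-type holding times, sufficiently small $h$, and $N\ge1/h$. With $\Lambda=\ln(1/h)$, they show that the steady state changes from saturated to stable at
\begin{equation}\label{thr}
\omega=\frac{LN}{\Lambda+O\big((\ln\Lambda)^2/\Lambda\big)}.
\end{equation}
Across this narrow band, the mean delay falls from at least $T/(5h^2)$ to $(1/2+O(h\Lambda))T$. Thus, as $h\to0$, the waiting time required in \cite{cui} can be halved, and no smaller fraction of it suffices.

Section~\ref{model} sets up the model and proves the characteristic equation. Section~\ref{stab} establishes the threshold, Section~\ref{delay} treats the delay, and Section~\ref{concl} concludes. The estimates for a single window and for passage times are proved in the two appendices.

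\section{Markov Model of the Joint Registration Process}\label{model}
\subsection{Registration Processes}
As in \cite{cui}, the ONUs are at equal distance from the OLT, and the duration of a window is neglected in comparison with $T$. Windows are indexed by integers $t$. An ONU is either in the registration state $R$ or \emph{absent}, meaning online or powered off. The system obeys the following rules.
\begin{itemize}
\item[1)] In each window, the ONUs in state $R$ choose independent uniform points of $[0,\omega]$. An ONU succeeds if no other point is within distance $L$ of its own. Otherwise it stays in $R$.
\item[2)] A successful ONU is switched on again after a time $Y$, the sum of its online and power-off holding times. It therefore returns to $R$ after $V=\lceil Y/T\rceil$ cycles.
\item[3)] At each success, $Y$ is drawn independently from a fixed distribution on $(0,\infty)$ with mean $\tau<\infty$ and $\Pr\{Y>T\}>0$.
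\end{itemize}
We use the following notation:
\begin{itemize}
\item $K_t$, $S_t$: the numbers of requests and of successes in window $t$;
\item $\pi_R=E[K_t]/N$ and $\lambda_{out}=E[S_t]$, both in steady state;
\item $\ell=L/\omega$ and $b=N\ell$;
\item $h=1/(E[V]-1)$: the attempt probability.
\end{itemize}
For exponential holding times, $h$ is exactly the constant in the proof of \cite[Theorem 1]{cui}. In general $h\sim T/\tau$ as $T/\tau\to0$.

\subsection{Characteristic Equation}
The ONUs absent in window $t$ are those that succeeded in some window $t-j$, $j\ge1$, and drew $V>j$. Since $\sum_{j\ge1}\Pr\{V>j\}=1/h$, every steady state satisfies
\begin{equation}\label{little}
\lambda_{out}=Nh(1-\pi_R).
\end{equation}
The next proof uses an energy argument in the spirit of those for Volterra equations \cite{levin}.

\begin{theorem}\label{thm1}
Fix $b>0$ and the distribution of $V$. For each $N$, take any steady state of the system with $\omega=LN/b$. As $N\to\infty$, the distance from $K_t/N$ to the set of roots of (\ref{char}) tends to zero in probability. In particular, $\pi_R$ converges to the root whenever the root is unique.
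\end{theorem}
\begin{IEEEproof}
Put $x_t=K_t/N$, $f(x)=xe^{-2bx}$, $f_t=f(x_t)$ and $v_j=\Pr\{V=j\}$. Write $X\approx X'$ if $E[(X-X')^2]=O(1/N)$.

Given $K_t=k$, the mean of $S_t$ is $k(1-2\ell)^{k-1}+O(k\ell)=Nf_t+O(1)$. Moving one request changes $S_t$ by at most 3, so its conditional variance is $O(N)$ by the Efron--Stein inequality \cite{blm}. Hence $S_t/N\approx f_t$.

The number of successes in window $t+1-j$ with $V=j$ differs from $v_jS_{t+1-j}$ by a martingale difference of variance at most $v_jN$. The same holds with the event $V>j$ and its probability. Summing over $j$ gives
\begin{align}
1-x_t&\approx\sum_{j\ge1}\Pr\{V>j\}f_{t-j},\label{abs}\\
\Delta_t:=x_{t+1}-x_t&\approx D_t:=\sum_{j\ge1}v_j(f_{t+1-j}-f_t).\nonumber
\end{align}
By stationarity and Jensen's inequality,
\[
E[f_tD_t]=-\tfrac12\sum_jv_jE[(f_{t+1-j}-f_t)^2]\le-\tfrac12E[D_t^2].
\]
All these variables are bounded, so $E[f_t\Delta_t+\Delta_t^2/2]\le O(N^{-1/2})$.

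The function $m(x)=x-f(x)$ satisfies $m'(x)\ge(1-e^{-2b})x$ on $[0,1]$. Therefore
\[
f_t\Delta_t+\frac{\Delta_t^2}{2}-\int_{x_t}^{x_{t+1}}f(y)\,dy
=\int_{x_t}^{x_{t+1}}[m(y)-m(x_t)]\,dy\ge\frac{1-e^{-2b}}6|\Delta_t|^3 .
\]
The integral of $f$ has mean zero by stationarity, so $E|\Delta_t|^3\to0$. It follows that $E|f_{t-j}-f_t|\to0$ for each $j$. Dominated convergence in (\ref{abs}) now yields $E|1-x_t-f(x_t)/h|\to0$, and the claim follows by continuity on $[0,1]$.
\end{IEEEproof}

\subsection{Discrete-time Markov Chain}
From now on, $Y/\tau$ has a fixed \emph{phase-type} distribution. That is, it is the absorption time of a continuous-time Markov chain with $\kappa<\infty$ transient phases, all reachable from the initial distribution $\alpha$. The model of \cite{cui} has two phases, online and power-off.

Record at the start of each window whether each ONU is in $R$ and, if not, its phase. This gives a finite Markov chain. The state $K=N$ can be reached from every state in one step, so the steady state is unique for every $\omega$. The two outcomes seen in the simulations of \cite{cui} are thus long-lived regimes of a single chain.

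Below, $C$ and all implied constants depend only on the phase-type distribution, and $C$ may change from line to line. We assume that $h$ is sufficiently small and $N\ge1/h$, and we set
\[
\Lambda=\ln(1/h),\qquad \eps=(\ln\Lambda)^2/\Lambda,\qquad t_*=\lceil\Lambda/h\rceil .
\]
Since $N\ge e^\Lambda$, any fixed power of $\Lambda\ln N$ is $O(N/\Lambda)$.

Let $r_j$ be the probability of returning to $R$ in one cycle from phase $j$. Call an ONU \emph{free} if its requests always succeed, and let $F$ be the transition matrix of its phase, observed just after each window. We need three elementary properties.
\begin{itemize}
\item[P1)] An absent ONU leaves its phase during a cycle with probability at most $Ch$. In particular, $r_j\le Ch$.
\item[P2)] From any phase, the number $V'$ of cycles until return satisfies $E[e^{hV'/C}]\le C$, and $\Pr\{V'\le t\}\ge(ht)^\kappa/C$ for integers $1\le t\le1/h$.
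\item[P3)] The invariant distribution $\nu$ of $F$ satisfies $\nu_j\ge1/C$, $\sum_j\nu_jr_j=1/E[V]=h/(1+h)$, and $F^{t_*}(i,j)=(1+O(1/\Lambda))\nu_j$.
\end{itemize}
P1 and P2 hold because the phase chain is finite and can be absorbed within $\kappa$ jumps. For P3, note that $F=I+hQ+O(h^2)$ with an irreducible generator $Q$. Hence $F^{\lceil1/h\rceil}$ tends to the positive matrix $e^Q$, and Doeblin's bound gives an error $O(e^{-\Lambda/C})$ after $t_*$ steps. The sum $\sum_j\nu_jr_j$ is the renewal rate of a free ONU.

\section{Stability Conditions}\label{stab}
Theorem~\ref{thm1} does not say which of three roots is selected. In this section, we decide this by comparing the time needed to collapse with the time needed to recover.

\subsection{Collapse and Recovery Times}
Fix a reference value $b_*\in[\Lambda-1,\Lambda+1]$. All estimates will be uniform in $b_*$. Define
\begin{gather*}
p(k)=e^{-b_*k/N},\qquad c(k)=kp(k)^2,\\
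k_0=\lceil N/\Lambda^2\rceil,\quad g=\lceil5N\ln\Lambda/\Lambda\rceil,\quad
k_1=\lfloor N/2\rfloor-g,\quad k_2=\lfloor N/2\rfloor+g .
\end{gather*}
Thus $c(k)$ is the nominal throughput of $k$ requests at $b=b_*$. It increases up to $N/(2b_*)<g/2$, decreases afterwards, and satisfies $|c'|\le1$. Moreover,
\begin{equation}\label{sizes}
p(g)\sim\Lambda^{-5},\quad p(N-g)\asymp h\Lambda^5,\quad c(k_1)\asymp Nh\Lambda^{10},\quad c(k_2)\asymp Nh\Lambda^{-10}.
\end{equation}
Define the two barriers
\begin{equation}\label{barriers}
B_\up=\frac\Lambda2-\frac{b_*}4-\ln2,\qquad B_\dn=B_\up+b_*-\Lambda .
\end{equation}
For $|j-N/2|\le2g$, we have $\ln\binom Nj=N\ln2+O(g^2/N+\ln N)$ and $\Lambda g^2/N=O(N\eps)$. Consequently,
\begin{align}
\prod_{k=1}^{j}\frac{h(N-k+1)}{c(k)}&=\binom Njh^je^{b_*j(j+1)/N}=e^{-NB_\up+O(N\eps)},\label{produp}\\
\prod_{k=j+1}^{N}\frac{c(k)}{h(N-k+1)}&=e^{-NB_\dn+O(N\eps)}.\label{proddn}
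\end{align}
The second product is the first divided by $h^Ne^{b_*(N+1)}$.

These are the classical product-form weights of a finite-source queue that serves one customer at a time at rate $c(k)$ \cite{kelly}. The EPON chain is not such a queue. The following lemma, proved in Appendix~\ref{appB}, shows that the same weights still control its passage times. Let $\sigma_\up(k)$ and $\sigma_\dn(k)$ be the first times at which $K_t\ge k$ and $K_t\le k$, respectively.

\begin{lemma}\label{passage}
The following bounds hold for all initial phases.
\begin{itemize}
\item[a)] If $b\le b_*$ and $K_0\le k_0$, then $E[\sigma_\up(k_1)]\ge e^{N(B_\up-C\eps)}$.
\item[b)] If $b\le b_*$, then $E[\sigma_\dn(k_0)]\le e^{N(B_\dn+C\eps)}$ for every $K_0$.
\item[c)] If $b\ge b_*$ and $K_0\ge N-k_0$, then $E[\sigma_\dn(k_2)]\ge e^{N(B_\dn-C\eps)}$.
\item[d)] If $b\ge b_*$, then $E[\sigma_\up(N-k_0)]\le e^{N(B_\up+C\eps)}$ for every $K_0$.
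\end{itemize}
\end{lemma}

\subsection{Stable and Saturated Regions}
\begin{theorem}\label{thm2}
Let $Y/\tau$ have a fixed phase-type distribution. There are constants $h_0,C_0>0$, depending only on this distribution, with the following property. Let $h\le h_0$ and $N\ge1/h$, and put
\[
\omega_c^+=\frac{LN}{\Lambda-C_0\eps},\qquad \omega_c^-=\frac{LN}{\Lambda+C_0\eps}.
\]
\begin{itemize}
\item[1)] (Stable region.) If $\omega\ge\omega_c^+$, then in steady state
\[
\Pr\{K_t>2k_0\}\le e^{-N/\Lambda^3},\qquad \lambda_{out}=Nh(1-O(h)),\qquad E[K_t-S_t]=O(Nh^2\Lambda).
\]
\item[2)] (Saturated region.) If $\omega\le\omega_c^-$, then in steady state
\[
\Pr\{K_t\le k_2\}\le e^{-N\eps},\qquad\lambda_{out}\le4Nh^2,\qquad\pi_R\ge1-4h .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Let $\mathcal A$ and $\mathcal B$ be disjoint sets of states. Suppose the mean time to reach $\mathcal A$ is at most $u_1$ from every state, and the mean time to reach $\mathcal B$ is at least $u_2$ from every state of $\mathcal A$. Then, in steady state,
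\begin{equation}\label{cycle}
\Pr\{\mathcal B\}\le u_1/u_2 .
\end{equation}
Indeed, if $\Pr\{\mathcal B\}>0$, cut the trajectory at each first return to $\mathcal A$ after a visit to $\mathcal B$. Given its starting state, each piece has mean length at least $u_2$ and spends a mean time at most $u_1$ in $\mathcal B$. The Markov renewal-reward theorem gives (\ref{cycle}).

Take $C_0=2C+1$, with $C$ from Lemma~\ref{passage}.

1) Here $b\le b_*:=\Lambda-C_0\eps$. By Lemma~\ref{passage}a,b, (\ref{barriers}) and (\ref{cycle}), we have $\Pr\{K_t\ge k_1\}\le e^{-N\eps}$.

Write $K_{t+1}=M_t+A_t$, where $M_t=K_t-S_t$. By P1, the number $A_t$ of returns is conditionally dominated by a binomial variable with parameters $N$ and $Ch$. If $k_0<K_t<k_1$, then Lemma~\ref{window}a of Appendix~\ref{appA} and (\ref{sizes}) bound the conditional mean of $e^{\eps K_{t+1}}$ by
\[
e^{\eps K_t}\exp\{C\eps Nh-\eps c(k_1)/2\}\le\tfrac12e^{\eps K_t}.
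\]
Adding the contributions of $K_t\le k_0$ and $K_t\ge k_1$, stationarity gives
\[
\tfrac12E[e^{\eps K_t}]\le e^{\eps(k_0+CNh)}+1 .
\]
Markov's inequality yields $\Pr\{K_t>2k_0\}\le e^{-N/\Lambda^3}$.

Two given requests collide with probability at most $2\ell$, so $E[M_t\mid K_t]\le2\ell K_t^2$. Since $\ell\le\Lambda/N$,
\[
E[M_t^2]\le E[K_tM_t]\le4\ell k_0E[K_t^2]+N^2e^{-N/\Lambda^3}\le\tfrac14E[K_t^2]+1 .
\]
Also $E[K_t^2]\le2E[M_t^2]+2E[A_t^2]$, and $E[A_t^2]=O(N^2h^2)$ because $Nh\ge1$. Hence $E[K_t^2]=O(N^2h^2)$. This gives $E[M_t]=O(Nh^2\Lambda)$ and $\pi_R=O(h)$. The throughput follows from (\ref{little}).

2) Here $b\ge b_*:=\Lambda+C_0\eps$. Lemma~\ref{passage}c,d and (\ref{cycle}) give $\Pr\{K_t\le k_2\}\le e^{-N\eps}$.

Suppose $K_t=N-n>k_2$. By (\ref{gaps}) in Appendix~\ref{appA}, the conditional mean of $S_t$ is at most $\varphi(n)=Np(N-n)^2+2p(N-n)$. The function $\varphi$ is convex, with
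\[
\varphi(0)\le Nh^2+2h\le3Nh^2,\qquad \varphi(N-k_2)=O(Nh\Lambda^{-10}).
\]
Thus $\varphi(n)\le3Nh^2+Ch\Lambda^{-10}n$ for $0\le n\le N-k_2$. Taking expectations and using (\ref{little}),
\[
\lambda_{out}\le3Nh^2+C\Lambda^{-10}\lambda_{out}+Ne^{-N\eps}.
\]
Hence $\lambda_{out}\le4Nh^2$, and (\ref{little}) gives $\pi_R\ge1-4h$.
\end{IEEEproof}

\subsection{Selection of the Root}
\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm2}, $\omega_c^\pm/\omega_{-1}\to1/2$ and $\omega_0/\omega_c^\pm\to0$ as $h\to0$. For fixed sufficiently small $h$ and fixed $b$, as $N\to\infty$, the steady-state fraction $K_t/N$ converges in probability to the smallest root of (\ref{char}) if $\omega\ge\omega_c^+$, and to the largest root if $\omega\le\omega_c^-$.
\end{corollary}
\begin{IEEEproof}
The number $w=-W_{-1}(-eh)$ solves $w=\Lambda-1+\ln w$. By (\ref{omegas}),
\[
2LN/\omega_{-1}=w+2+1/w=\Lambda+\ln\Lambda+1+o(1).
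\]
Also $W_0(-eh)\sim-eh$, so $\omega_0\sim2eLNh$. This proves the two limits.

Let $f(x)=xe^{-2bx}$. In the stable region, $f$ increases on $[0,3/\Lambda^2]$, so this interval contains at most one root. In the saturated region, $|f'(x)|\le2bxe^{-2bx}=O(h\Lambda^{-9})<h$ for $x\ge1/2+5\ln\Lambda/\Lambda$, so this range contains at most one root. Now combine Theorems~\ref{thm1} and~\ref{thm2}.
\end{IEEEproof}

For a sense of scale, the running example of \cite{cui} has $N=512$, $h=1/180$ and $\omega_{-1}\cong318\,\mu s$, whereas $LN/\Lambda\cong249\,\mu s$. We have not evaluated $h_0$ and $C_0$, so this figure illustrates the formula and is not a guarantee for that example.

\section{Registration Delay}\label{delay}
The registration delay $d$ runs from the moment an ONU is switched on until its request succeeds. It consists of the residual wait $TV-Y$ and one cycle for each failed request. In steady state there are on average $E[K_t-S_t]$ failures and $\lambda_{out}$ registrations per cycle. The mean delay per registration is therefore
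\begin{equation}\label{exactdelay}
E[d]=TE[V]-\tau+\frac{E[K_t-S_t]}{\lambda_{out}}\,T ,
\end{equation}
understood as infinite if $\lambda_{out}=0$.

\begin{theorem}\label{thm3}
Let $Y/\tau$ have a fixed phase-type distribution, let $h$ be sufficiently small, and let $N\ge1/h$. Then
\begin{align*}
E[d]&=\Big[\frac12+O\Big(h\ln\frac1h\Big)\Big]T&&\text{if }\omega\ge\omega_c^+,\\
E[d]&\ge\frac{T}{5h^2}&&\text{if }\omega\le\omega_c^- .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The survival function of $Y/\tau$ has an integrable second derivative. The trapezoidal rule thus gives
\[
E[V]=\sum_{j\ge0}\Pr\{Y>jT\}=\frac\tau T+\frac12+O(h).
\]
By Theorem~\ref{thm2}, the ratio in (\ref{exactdelay}) is $O(h\Lambda)$ in the stable region. In the saturated region it is at least $(1-4h)/(4h^2)-1\ge1/(5h^2)$.
\end{IEEEproof}

The ideal delay $T/2$ was identified in \cite{cui} for large $\omega>\omega_{-1}$. Theorem~\ref{thm3} shows that, for small $h$, it is already approached at about half of $\omega_{-1}$.

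\section{Conclusion}\label{concl}
We have analyzed the EPON registration protocol without assuming that the ONUs are independent. For a large population, the steady state concentrates on the roots of the characteristic equation. For phase-type holding times, small $h$ and $N\ge1/h$, stability is decided by comparing $LN/\omega$ with $\ln(1/h)$. The shape of the holding-time distribution enters only through $h_0$ and the error terms. The behavior inside the band $(\omega_c^-,\omega_c^+)$, whose relative width is $O((\ln\Lambda/\Lambda)^2)$, and the selection of the root for moderate $h$ are not determined here.

\appendices
\section{Successes in a Single Window}\label{appA}
Scale the waiting interval to $[0,1]$. Then $k$ requests divide it into gaps $G_0,\dots,G_k$. Call a gap \emph{long} if it exceeds $\ell$. The $i$th request from the left succeeds exactly when $G_{i-1}$ and $G_i$ are long, except that no condition is placed on $G_0$ or $G_k$. Any $j$ specified gaps are all long with probability
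\begin{equation}\label{gaps}
q_j=(1-j\ell)_+^k\le q^j,\qquad q=e^{-k\ell}.
\end{equation}
If $j\ell\le1/2$, then also $q_j\ge q^je^{-kj^2\ell^2}$.

The gaps have a Dirichlet distribution and are negatively associated \cite{jp}. In particular, $E[\prod_iX_i]\le\prod_iE[X_i]$ whenever the $X_i$ are nonnegative decreasing functions of disjoint sets of gaps. We write $\vee$ and $\wedge$ for maximum and minimum.

\begin{lemma}\label{window}
Let $S$ be the number of successes among $k\le N$ requests.
\begin{itemize}
\item[a)] If $b\le b_*$, $k_0\le k\le k_1$ and $0\le z\le1$, then
\[
E[z^S]\le\exp\{-(1-z)(1-C/\Lambda)c(k\vee g)\}.
\]
In particular, $E[S]\ge(1-C/\Lambda)c(k_1)$.
\item[b)] If $b\le b_*$, $k\ge k_0$ and $0<\mu\le c(k)\wedge Nh$, then $S$ can be coupled with an integer variable $0\le\hat S\le S$, whose distribution does not depend on $k$, such that
\[
\Pr\{\hat S=s\}\ge(e\Lambda)^{-\mu}\frac{(\mu e^{-2/\Lambda})^s}{s!},\qquad0\le s\le N\sqrt h .
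\]
\item[c)] If $b\ge b_*$, $k\ge k_2$, $k'=k\wedge(N-g)$ and $0\le zp(k')\le1/\Lambda$, then $E[z^S]\le\exp\{(1+C/\Lambda)zc(k')\}$.
\item[d)] If $k\ge g$, $e^{-k\ell}\le\bar q$ and $h^{2/3}\le\bar q\le2\Lambda^{-5}$, then $\Pr\{S=0\}\ge\exp\{-(1+C/\Lambda)k\bar q^2\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Since $S$ is nonincreasing in $\ell$, we may take $b=b_*$ in a) and b), and $q=\bar q$ in d). In c) we bound the larger quantity $E[(1+z)^S]$, for which we may again take $b=b_*$.

a) Form $\lfloor(k+1)/n\rfloor$ disjoint blocks of $n$ consecutive gaps. Each block with two adjacent long gaps contributes a different success. By Bonferroni's inequality, a block has this property with probability at least $(n-1)q_2-\binom{n-1}2q^3$. Negative association gives
\[
E[z^S]\le\exp\Big\{-(1-z)\Big\lfloor\frac{k+1}n\Big\rfloor\Big[(n-1)q_2-\binom{n-1}2q^3\Big]\Big\}.
\]
If $k\ge g/2$, take $n=\lceil\Lambda\rceil$. Since $q=O(\Lambda^{-5/2})$, the coefficient of $-(1-z)$ is at least $(1-C/\Lambda)c(k)$, and $c(k)\ge c(k\vee g)$. If $k<g/2$, take $n=2$. The coefficient is then at least $c(k)/3\ge[c(k_0)\wedge c(g/2)]/3\ge c(g)$. The bound on $E[S]$ follows by letting $z\to1$.

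b) Mark each index $i\le k$ independently with probability $\rho=\mu/(kq^2)\le1$. Call $i$ \emph{good} if it is marked and $G_{i-1},G_i$ are long. Let $Z\le S$ be the number of good indices. Let $\mathcal I$ be the family of $s$-element sets of indices with mutual distances at least 3, and let $X$ count the sets in $\mathcal I$ whose elements are all good. For $1\le s\le N\sqrt h$,
\[
E[X]=\binom{k-2s+2}{s}\rho^sq_{2s}\ge\frac{\mu^s}{s!}\Big(1-\frac{3s}k\Big)^se^{-4ks^2\ell^2}\ge\frac{\mu^s}{s!}e^{-Cs\Lambda^2\sqrt h}.
\]
Condition on a given $I\in\mathcal I$ being good. At most $2s$ other indices need one further long gap to be good, and the rest need two. We have $q_{2s+j}/q_{2s}\le q^j$ and $\rho q\le\sqrt{\mu/k}\le\Lambda\sqrt h$. Hence
\[
E[Z-s\mid I\text{ good}]\le2s\Lambda\sqrt h+\mu .
\]
Moreover $X\le\binom Zs\le(1-1/\Lambda)^{-s}\Lambda^{Z-s}$, because a binomial probability is at most one. By Jensen's inequality,
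\begin{align*}
\Pr\{S\ge s\}\ge\Pr\{X>0\}&=\sum_{I\in\mathcal I}\Pr\{I\text{ good}\}E[1/X\mid I\text{ good}]\\
&\ge E[X](1-1/\Lambda)^s\Lambda^{-2s\Lambda\sqrt h-\mu}\ge\Lambda^{-\mu}\frac{(\mu e^{-2/\Lambda})^s}{s!}.
\end{align*}
Give $\hat S$ exactly the stated masses for $1\le s\le N\sqrt h$, and put the remaining mass at zero. Since $\sum_{j\ge s}x^j/j!\le e^xx^s/s!$, the mass at zero is large enough and $\Pr\{\hat S\ge s\}\le\Pr\{S\ge s\}$ for all $s$. This gives the coupling.

c) Expand $E[(1+z)^S]=\sum_Iz^{|I|}\Pr\{\text{all requests in }I\text{ succeed}\}$, and split each $I$ into maximal runs of consecutive indices. Different runs involve disjoint gaps. A run of length $n$ requires $n+1$ long gaps, less one for each of the indices $1,k$ that it contains. Give a run the weight $z^nq^j$, where $j$ is the number of long gaps it requires. By (\ref{gaps}), the expansion is at most the product of $(1+\text{weight})$ over all possible runs. Its logarithm is therefore at most
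\[
(kq+2)\sum_{n\ge1}(zq)^n+z(zq)^{k-1}\le\frac{z(kq^2+3q)}{1-1/\Lambda},
\]
where we used $zq\le1/\Lambda$ and $\Lambda^{1-k}\le q$. Finally, $kq^2\le c(k')$, and $q\le p(k')\le c(k')/\Lambda$ by (\ref{sizes}) and $Nh\ge1$.

d) Write $G_i=\xi_i/\Sigma$, where $\xi_0,\dots,\xi_k$ are independent unit exponentials with sum $\Sigma$. Put $y=(1-\Lambda^{-2})k\ell$. Since $k\ell\le\Lambda$, we have $e^{-y}\le qe^{1/\Lambda}$.

Consider the event that $\xi_1,\xi_{k-1}\le y$ and that no two consecutive $\xi_i$ exceed $y$. Decreasing events of independent variables are positively correlated (Harris's inequality \cite{blm}). So this event has probability at least
\[
(1-e^{-y})^2(1-e^{-2y})^k\ge\exp\{-(1+C/\Lambda)kq^2\},
\]
where we used $kq\ge\Lambda$. On this event, $S=0$ unless $\Sigma<(1-\Lambda^{-2})k$. By Chernoff's bound, the exception has probability at most $e^{-k/(2\Lambda^4)}$. Since $q^2\le4\Lambda^{-10}$, its ratio to the last display is at most $e^{-k/(3\Lambda^4)}=o(1\wedge(kq^2/\Lambda))$. It is absorbed by increasing $C$.
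\end{IEEEproof}

\section{Proof of Lemma~\ref{passage}}\label{appB}
\subsection{Lower Bound on the Collapse Time}
Let $b\le b_*$, $K_0\le k_0$ and $\sigma=\sigma_\up(k_1)$. We bound the probability of one ascent in terms of the phases at its start, and then average over those phases.

\emph{Step 1: a supermartingale.} Give an absent ONU $i$ in phase $\phi_i$ the weight $y_i=r_{\phi_i}+h/\Lambda$. Let $H_n$ be the sum of $y_{i_1}\cdots y_{i_n}$ over ordered $n$-tuples of distinct absent ONUs. Put $a_j=(1-C_1/\Lambda)c(j\vee g)$ for a large constant $C_1$. This sequence is nonincreasing. For a state with $k$ ONUs in $R$, define
\[
\Phi=\frac{H_{k_1-k}}{a_k\cdots a_{k_1-1}}\quad\text{if }k<k_1,\qquad\Phi=1\quad\text{if }k\ge k_1 .
\]
Consider one cycle starting with $k<k_1$. Adding an absent ONU of weight $y$ changes $H_{n+1}$ into $H_{n+1}+(n+1)yH_n\le CNhH_n$. Thus each success multiplies $\Phi$ by at most $CNh/a_{k_1}\le1/(e\Lambda)$.

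After the window, $j=k-S$ ONUs remain in $R$. Put $n=k_1-j$. Let $y_i'$ be the weight of an absent ONU at the next window, with $y_i'=0$ if it has returned. The next value of $\Phi$ satisfies
\[
\Phi'\le\sum_{u=0}^n\frac{a_j^u}{a_j\cdots a_{k_1-1}}\sum_{I,J}\mathbf 1\{\text{all of }I\text{ return}\}\prod_{i\in J}y_i' .
\]
Here $I$ ranges over $u$-element sets of absent ONUs, and $J$ over ordered $(n-u)$-tuples of distinct absent ONUs outside $I$. Indeed, the term in which $u$ is the number of returns, capped at $n$, is already at least $\Phi'$.

The absent ONUs move independently. ONU $i$ returns with probability at most $y_i$, and $E[y_i']\le y_i+Ch^2\le y_ie^{Ch\Lambda}$ by P1. So the inner sum has mean at most $e^{CNh\Lambda}H_n/u!$. Summing over $u$ and using $a_{k-S}\le a_k+S$, we obtain
\begin{equation}\label{super}
E[\Phi']\le\Phi\,e^{a_k+CNh\Lambda}E[\Lambda^{-S}].
\end{equation}
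For $k_0<k<k_1$, the right side is at most $\Phi$ if $C_1$ is large, by Lemma~\ref{window}a and (\ref{sizes}). For $k\le k_0$, it is at most $e^{N/\Lambda}\Phi$. By optional stopping, a chain started with $k\le k_0$ reaches $\{K\ge k_1\}$ before returning to $\{K\le k_0\}$ with probability at most $e^{N/\Lambda}\Phi$.

\emph{Step 2: the initial value.} Let $Z=\prod_i(1+r_{\phi_i}/h)$, the product being over absent ONUs. For $k\le k_0$ and $n=k_1-k$,
\begin{gather*}
H_n\le n!\,h^n\prod_i(1+y_i/h)\le n!\,h^ne^{N/\Lambda}Z,\\
n!\le(1+1/g)^N\prod_{j=k}^{k_1-1}(j\vee g),\qquad\sum_{j<k_1}(j\vee g)\le k_1^2/2+g^2 .
\end{gather*}
Therefore
\begin{equation}\label{init}
\Phi\le Z\exp\{-\Lambda k_1+b_*k_1^2/N+O(N\eps)\}=2^{-N}Ze^{-NB_\up+O(N\eps)}.
\end{equation}

\emph{Step 3: averaging over phases.} Define functions of the phase by $\psi_n=F^n(1+r/h)$, and put $\psi_n(R)=\sum_j\alpha_j\psi_n(j)$. By P1 and P3,
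\[
1\le\psi_n\le C,\qquad|\psi_{n+1}-\psi_n|\le Ch,\qquad\psi_{t_*}\le2+C/\Lambda .
\]
For an ONU that is absent or succeeds, the mean of $\psi_n$ at the next window equals its present value of $\psi_{n+1}$. For an ONU that collides, it is at most $e^{Ch}$ times that value.

Let $\theta=\Lambda^{-2}$, and let $\Psi_n(t)$ be $e^{\theta K_t}$ times the product of $\psi_n$ over all $N$ ONUs at window $t$. Conditionally on the state at $t$,
\[
E[\Psi_n(t+1)]\le\Psi_{n+1}(t)\,e^{ChK_t+C\theta Nh}E[e^{-\theta S_t}].
\]
The factor multiplying $\Psi_{n+1}(t)$ is at most $e^{CNh/\Lambda^2}$ if $K_t\le k_0$. It is at most 1 if $k_0<K_t<k_1$, by Lemma~\ref{window}a and (\ref{sizes}). Iterate over $t_*$ cycles and use $Z_t\le\Psi_0(t)$ to get
\[
E[Z_t;\sigma>t]\le2^Ne^{O(N/\Lambda)},\qquad t\ge t_* .
\]
For $t<t_*$ we use $Z_t\le C^N$.

Summing over the last visit to $\{K\le k_0\}$ before $\sigma$, Step 1 and (\ref{init}) now give
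\[
\Pr\{\sigma\le t\}\le(t_*C^N+t)\,e^{-NB_\up+O(N\eps)}.
\]
Since $B_\up\to\infty$ as $h\to0$, the term containing $t_*C^N$ is at most $1/4$. Hence $\sigma>e^{N(B_\up-C\eps)}$ with probability at least $1/2$, which proves a).

\subsection{Upper Bound on the Recovery Time}
Let $b\le b_*$, and start from any state. Put $\sigma=\sigma_\dn(k_0)$, $n_1=N-k_1$, $t'=\lceil1/(h\Lambda)\rceil$ and $\mu_n=c((N-n)\vee k_2)$. We arrange for $n_1$ ONUs to succeed and then remain absent while the others drain from $R$.

In windows $t=0,\dots,t_*-1$ we tag some successful ONUs. Each ONU tagged at $t$ is required to draw $V>t_*+t'-t$; denote the probability of this by $w_t$. Suppose $n$ ONUs have been tagged so far, all meeting the requirement, and $t<\sigma$. Then $k_0<K_t\le N-n$, so $\mu_n\le c(K_t)\wedge Nh$. We tag $\hat S$ of the successes, using Lemma~\ref{window}b with $\mu=\mu_n$. From time $\sigma$ on, we generate fictitious tags with the same distributions.

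Consider a schedule $(s_t)$ with $\sum_ts_t=n_1$ and all $s_t\le N\sqrt h$. We have $\mu_n\ge e^{-2b_*\sqrt h}\mu_{n+j}$ for $0\le j\le N\sqrt h$, and $t_*c(k_2)\ln(e\Lambda)=O(N/\Lambda)$. So the tags follow this schedule and meet all requirements with probability at least
\[
e^{-O(N/\Lambda)}\prod_{n<n_1}\mu_n\prod_t\frac{w_t^{s_t}}{s_t!}.
\]
By P2, $w=\sum_tw_t=(1-O(1/\Lambda))/h$. In a multinomial distribution with $n_1$ trials and probabilities $w_t/w$, each count has mean at most $2Nh$. Some count exceeds $N\sqrt h$ with probability at most $t_*(2e\sqrt h)^{N\sqrt h}\le1/2$. Summing over the schedules thus gives a probability of at least
\[
e^{-O(N/\Lambda)}\frac{\prod_{n<n_1}\mu_n}{h^{n_1}n_1!}=e^{-NB_\dn+O(N\eps)}.
\]
The equality follows from (\ref{proddn}), since $\mu_n$ differs from $c(N-n)$ for at most $2g$ indices, each time by a factor $\Lambda^{O(1)}$.

On this event, either $\sigma\le t_*$, or $K_t\le k_1$ for $t_*\le t\le t_*+t'$. In the latter case, P1 and Lemma~\ref{window}a show that $K_t$ has drift at most $CNh-c(k_1)/2\le-Nh\Lambda^9$ in this interval until time $\sigma$. By optional stopping, the conditional probability of $\sigma>t_*+t'$ is at most $1/(h\Lambda^9t')\le1/2$.

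Hence $\Pr\{\sigma\le2t_*\}\ge e^{-NB_\dn-O(N\eps)}$ from every state. Repeating the attempt every $2t_*$ cycles proves b).

\subsection{Lower Bound on the Recovery Time}
Let $b\ge b_*$, $n_t=N-K_t$ and $\bar n=N-k_2$, and suppose $n_0\le k_0$. Let $\mathcal E_u$ be the event that $k_0<n_t<\bar n$ for $0<t<u$ and $n_u\ge\bar n$. Define
\[
\gamma=\frac h\Lambda,\qquad\beta=\frac{\bar nh}{c(k_2)}\asymp\Lambda^{10},\qquad\zeta_n=\frac{c(k_2)}{c((N-n)\wedge(N-g))}\quad(0\le n<\bar n).
\]
The sequence $\zeta_n$ is nonincreasing and at least 1.

Fix $u$, and reveal each absence length when it is drawn. Give each initially absent ONU the factor $e^{\gamma V'}$. Give each success in a window $t<u\wedge\sigma_\dn(k_2)$ the factor $\zeta_{n_t}e^{\gamma V}\beta^{\mathbf 1\{t+V>u\}}$. Let $\Pi$ be the product of all these factors.

Three facts hold on $\mathcal E_u$. First, every level $n\in[k_0,\bar n)$ satisfies $n_t\le n<n_t+S_t$ for some $t<u$. Second, at least $\bar n-k_0$ successes have $t+V>u$. Third, the absence lengths add up to at least $\sum_{t=1}^un_t\ge k_0u$. Hence, on $\mathcal E_u$,
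\begin{equation}\label{pilow}
\Pi\ge e^{\gamma k_0u}\prod_{n=k_0}^{\bar n-1}\beta\zeta_n .
\end{equation}

Let $\chi_t=E[e^{\gamma V}\beta^{\mathbf 1\{t+V>u\}}]$. By P2, $\chi_t\le C\beta$ and
\[
\sum_{t<u}\chi_t\le Cu+\beta E[(V-1)e^{\gamma V}]\le Cu+(1+C/\Lambda)\beta/h .
\]
Given the past, the product of the factors of window $t$ has mean $E[z^{S_t}]$, with $z=\zeta_{n_t}\chi_t$. For $k'=K_t\wedge(N-g)$ we have $zp(k')\le Ch/p(N-g)=O(\Lambda^{-5})$. So Lemma~\ref{window}c bounds this mean by $\exp\{(1+C/\Lambda)c(k_2)\chi_t\}$. Consequently,
\[
E[\Pi]\le C^{k_0}\exp\{Cc(k_2)u+\bar n+O(N/\Lambda)\}.
\]
By (\ref{sizes}), $Cc(k_2)\le\gamma k_0/2$. Also $\gamma k_0\ge\Lambda^{-3}$. Markov's inequality and (\ref{pilow}) therefore give
\[
\sum_{u\ge1}\Pr\{\mathcal E_u\}\le e^{\bar n+O(N/\Lambda)}\prod_{n=k_0}^{\bar n-1}\frac{c((N-n)\wedge(N-g))}{\bar nh}=e^{-NB_\dn+O(N\eps)}.
\]
For the equality, removing the truncation changes at most $g$ factors by $\Lambda^{O(1)}$, and including the indices $n<k_0$ changes the product by $e^{O(\Lambda k_0)}$. Stirling's formula for $\bar n!$ and (\ref{proddn}) then apply.

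Summing over the last visit to $\{K\ge N-k_0\}$ before $\sigma_\dn(k_2)$ gives $\Pr\{\sigma_\dn(k_2)\le t\}\le te^{-NB_\dn+O(N\eps)}$. This proves c).

\subsection{Upper Bound on the Collapse Time}
Let $b\ge b_*$. Call a state \emph{congested} if $K\ge g$ and $Kb\ge k_1b_*$. In Steps 1 and 4, we first prescribe return times and then require that no request succeed. The return times determine $K_t$ until the first success, so Lemma~\ref{window}d can be applied window by window.

\emph{Step 1: from congestion to saturation.} Put $t''=\lceil1/(h\Lambda^{11})\rceil$. Require $2g$ specified absent ONUs, or all of them if there are fewer, to return within $t''$ cycles. By P2, this has probability at least $\Lambda^{-O(g)}=e^{-O(N\eps)}$. Independently, with probability at least $1/2$, all but at most $k_0$ of the other absent ONUs return within $t_*$ cycles.

Forbid successes for $t''+t_*$ windows. Lemma~\ref{window}d applies with $\bar q=p(k_1)$ in the first $t''$ windows. Afterwards $Kb\ge k_2b_*$, so it applies with $\bar q=p(k_2)$. The conditional probability of no success is at least
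\[
\exp\{-2Np(k_1)^2t''-2Np(k_2)^2t_*\}=e^{-O(N/\Lambda)}.
\]
So from a congested state, the chain reaches $\{K\ge N-k_0\}$ within $2t_*$ cycles with probability at least $e^{-O(N\eps)}$.

\emph{Step 2: two reductions.} Suppose $b\ge\Lambda^{3/2}$. Then any state with $K\ge N/\sqrt\Lambda$ is congested. By P2, $\lceil N/\sqrt\Lambda\rceil$ specified ONUs are all in $R$ at the next window with probability at least $e^{-O(N\sqrt\Lambda)}\ge e^{-NB_\up}$. Together with Step 1, this proves d) in this case.

Now let $b<\Lambda^{3/2}$. Then $k_1b_*/b\ge g$, so an uncongested state has $Kb<k_1b_*$. If also $K>k_0$, then
\[
E[S]\ge Kq_2\ge k_0p(k_1)^2/2\ge Nh\Lambda^8/C,
\]
and the drift of $K$ is at most $-Nh$. With probability at least $1/2$, the chain therefore becomes congested or enters $\{K\le k_0\}$ within $t_*$ cycles. It remains to reach congestion from a state with $K_0\le k_0$.

\emph{Step 3: mixing the phases.} We require windows $0,\dots,t_*$ to be collision-free. For $1\le k\le k_0$ requests, this has probability $q_{k-1}\ge e^{-2k^2\ell}$.

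Consider $N$ free ONUs, conditioned on any given phases just after window $t_*$. They remain independent. By P1 and P3, each sends a request in a given window $t\ge1$ with probability at most $Ch$. By Chernoff's bound, with conditional probability at least $1/2$, none of the windows $1,\dots,t_*$ has more than $Nh^{2/3}$ requests.

The real system follows each such free trajectory with its free probability multiplied by at least
\[
\exp\{-2\ell(k_0^2+t_*N^2h^{4/3})\}=e^{-O(N/\Lambda)}.
\]
By P3, just after window $t_*$, all ONUs are absent with any prescribed phases $(\phi_i)$ with probability at least $e^{-O(N/\Lambda)}\prod_i\nu_{\phi_i}$. At the cost of this exponential factor, we may restart the clock with independent phases of distribution $\nu$. By P1 and P3, the return times then satisfy
\[
\Pr\{V'=j\}\ge he^{-C/\Lambda},\qquad\Pr\{V'>j\}\ge e^{-C/\Lambda},\qquad1\le j\le1/(h\Lambda).
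\]

\emph{Step 4: accumulating requests.} Put $l_i=g+ik_0$, and let $n$ be the first index with $l_n\ge k_1$. Require exactly $g$ returns in the first cycle. This is followed by stages $i=0,\dots,n-1$. Stage $i$ consists of $t_i=\lceil k_0/c(l_i)\rceil$ cycles, with exactly $k_0$ returns and no success. By (\ref{sizes}), the total duration is $O(\Lambda^{-10}/h)$.

During stage $i$ we have $l_i\le K\le(1+1/\Lambda)l_i$. Also $t_ic(l_i)\le(1+1/\Lambda)k_0$. By Lemma~\ref{window}d with $\bar q=p(l_i)$, the stage has no success with conditional probability at least $e^{-(1+C/\Lambda)k_0}$. The whole event thus has probability at least
\[
e^{-O(N/\Lambda)}\frac{N!}{(N-l_n)!}\,\frac{h^g}{g!}\prod_{i<n}\frac{(ht_i/e)^{k_0}}{k_0!}
\ \ge\ e^{-O(N/\Lambda)}\frac{N!\,h^{l_n}}{(N-l_n)!\;g!\prod_{i<n}c(l_i)^{k_0}},
\]
by Stirling's formula and $n\le\Lambda^2$. We have $g!=e^{O(N\eps)}\prod_{k=1}^gc(k)$, and $c(l_i)\le e^{C/\Lambda}c(k)$ for $l_i<k\le l_{i+1}$. By (\ref{produp}), the probability is at least $e^{-NB_\up-O(N\eps)}$. The final state has $K=l_n\ge k_1$ and is congested.

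Combining the four steps, from every state the chain reaches $\{K\ge N-k_0\}$ within $6t_*$ cycles with probability at least $e^{-NB_\up-O(N\eps)}$. Repeating the attempt proves d) and completes the proof of Lemma~\ref{passage}.

\end{document}
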